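# A Short Proof of Additive Regret for Differentially Private Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Tossou and Dimitrakakis (2016): there is an $(\epsilon,\delta)$-differentially private Upper Confidence Bound (UCB) algorithm, not needing the horizon, whose regret bound exceeds the classical one by an additive constant. We perturb every reward by Gaussian noise of a fixed variance and let UCB change arms only once every $f$ steps. Privacy then follows from one Gaussian likelihood ratio, and regret from one tail bound, with constants no worse than those originally stated. A change of algorithm is necessary, because the original one violates its regret bound. We also obtain regret $O(\epsilon^{-1}+\log T)$ for fixed $\delta$ when $\epsilon$ is the privacy level itself rather than a tuning parameter.

## 1 Introduction

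In a stochastic bandit problem, a learner repeatedly picks one of $K$ arms and sees a random reward from that arm alone. Its regret after $T$ steps is its expected shortfall against always playing the best arm. When each reward is the response of a patient or a customer, later choices can disclose that response. Differential privacy (Dwork et al. 2006) limits such disclosure.

The main theorem of Tossou and Dimitrakakis (2016), cited below as [TD], says that this protection costs only a constant. In its quantitative form [TD, Corollaries 3.1–3.2 and Theorem 3.5], for each $\epsilon\in(0,1]$ and $v\in(1,3/2]$ there is a UCB algorithm with two properties. For every $\delta'\in(0,1]$, it is $(\epsilon',\delta')$-differentially private with

$$\epsilon'=2\epsilon\zeta(v)+\sqrt{2\epsilon\zeta(v)\ln(1/\delta')}.\tag{1.1}$$

At every time $T$, its regret satisfies

$$\mathcal R\le\sum_{a:\Delta_a>0}\Delta_a\left[\frac1\epsilon+\frac{8\ln T}{\Delta_a^2}+1+4\zeta(3/2)\right].\tag{1.2}$$

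Here $\zeta$ is the Riemann zeta function and $\Delta_a$ is the gap between the best mean and the mean of arm $a$. We prove this statement from first principles.

### 1.1 Related Work

The term $8\ln T/\Delta_a^2$ is that of non-private UCB (Auer, Cesa-Bianchi, and Fischer 2002). Mishra and Thakurta (2015) made UCB private at a polylogarithmic cost. When $\delta'=0$, an extra term of order $K\ln T/\epsilon'$ is unavoidable (Shariff and Sheffet 2018). It is attained by using batches of geometrically growing length and forgetting old batches (Sajed and Sheffet 2019; Hu et al. 2021; Azize and Basu 2022).

We know of three arguments for an additive bound when $\delta'>0$.

The first is that of [TD]. Their algorithm, DP-UCB-Int, releases running means repeatedly under a schedule of Laplace noise, and is analysed with the advanced composition theorem. Its regret proof contains an error (Section 3.3).

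The second is due to Azize and Basu (2024), who use arm-dependent doubling, forgetting, and a privacy term in the index. Under $\rho$-concentrated privacy they obtain regret $O(\sum_a\ln T/\Delta_a+K\sqrt{\ln T/\rho})$. This implies (1.2) up to a constant factor.

The third is the simplest and the closest to ours. Tenenbaum et al. (2021), working in the shuffle model, run arm elimination on batches of constant length and perturb each batch sum once. **The idea of matching the batch length to the noise variance is theirs**, and they remark that UCB should work too. Their proof bounds sampling error and privacy error separately, carries both in the confidence radius, and follows the surviving arms on an event covering all arms and phases. It assumes a known horizon, to be removed by restarts, and gives the bound up to a constant factor. Fixed batches also appear in private contextual bandits (Chowdhury and Zhou 2022; Riyazat and Ukwatta 2026).

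We instead treat the noise as part of the reward, as is done under local privacy (Ren et al. 2020), but with a variance independent of the privacy level. The regret proof then has one source of error and never refers to privacy. It needs no elimination, restarts, doubling or forgetting, and it reaches the constant $8$.

### 1.2 Our Contributions

- We prove (1.1) and (1.2) for all parameters in their stated ranges. The entire proof is Lemma 2.1 and Section 3.1. Its only external tool is the Chernoff–Hoeffding bound.
- In (1.2), $1/\epsilon$ grows quadratically in $1/\epsilon'$. The result is nevertheless quoted with a linear dependence on the inverse privacy level, for example by Tenenbaum et al. (2021). Section 3.2 proves that version as well.
- Section 3.3 examines the remaining claims about DP-UCB-Int. We recover two refinements, show that two others hold for no algorithm, and show that DP-UCB-Int itself violates (1.2).

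## 2 Preliminaries

### 2.1 Multi-Armed Bandit

There are $K\ge2$ arms. Arm $a$ has a sequence of i.i.d. rewards in $[0,1]$ with mean $\mu_a$, drawn in advance, and its $n$-th play returns the $n$-th of them. Fix an optimal arm $*$ and put $\Delta_a=\mu_*-\mu_a$. If $N_a$ counts the plays of $a$ in the first $T$ steps, then $\mathcal R=\sum_a\Delta_a\,\mathbb E N_a$. The usual UCB radius is

$$c_{t,n}=\sqrt{2\ln t/n}.$$

**Fact 2.1** (Hoeffding 1963). Let $R\in[0,1]$ have mean $\mu$, and let $G\sim\mathcal N(0,s)$ be independent of $R$, with variance $s\ge0$. If $X$ is the average of $n$ independent copies of $R+G$, then for $x\ge0$ and either sign,

$$\Pr\big(\pm(X-\mu)\ge x\big)\le\exp\left(-\frac{nx^2}{2(1/4+s)}\right).$$

This is the Chernoff bound applied to $\mathbb E e^{\lambda(R-\mu)}\le e^{\lambda^2/8}$ and $\mathbb E e^{\lambda G}=e^{\lambda^2s/2}$.

### 2.2 Differential Privacy

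For privacy, the rewards are arbitrary. The input is a table whose row $t$ lists, in $[0,1]^K$, the reward each arm would give at step $t$.

**Definition 2.1.** An algorithm is $(\epsilon',\delta')$-differentially private if, for all $T$, all tables $r,r'$ differing in one row, and all sets $S$ of action sequences,

$$\Pr\nolimits_r(a_{1:T}\in S)\le e^{\epsilon'}\Pr\nolimits_{r'}(a_{1:T}\in S)+\delta'.$$

This protects the whole action sequence, which is what the composition argument of [TD] aims at. Their definition is worded for one action conditional on the earlier ones. Proposition 3.1 covers that wording too.

We call a noise variable $Z$ *$(\epsilon',\delta')$-masking* if, for all $|x-x'|\le1$ and measurable $S$,

$$\Pr(x+Z\in S)\le e^{\epsilon'}\Pr(x'+Z\in S)+\delta'.\tag{2.1}$$

To prove such an inequality between densities $p$ and $q$, it suffices that $\{p>e^{\epsilon'}q\}$ has probability at most $\delta'$ under $p$.

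### 2.3 Block Mechanism

A *block algorithm* plays in consecutive blocks, using one arm in each. After each block it records the sum of the block's rewards plus a fresh copy of $Z$. The arm and length of a block depend only on earlier records. The next lemma is the adaptive form of parallel composition (McSherry 2009; Azize and Basu 2022).

**Lemma 2.1.** If $Z$ is $(\epsilon',\delta')$-masking, every block algorithm is $(\epsilon',\delta')$-differentially private.

*Proof.* Let the tables differ in row $i$. The records made before step $i$ have the same law under both, so condition on them. They determine the block containing step $i$, whose sums $x,x'$ under the two tables satisfy $|x-x'|\le1$. Fix the noise of all later blocks. These blocks read only rows on which the tables agree. The action sequence is therefore the same function of $x+Z$ in one run as of $x'+Z$ in the other. Apply (2.1) and average. ∎

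## 3 Private Stochastic Multi-Armed Bandits

Both of our algorithms are block algorithms that select arms by a UCB index. For regret we use the standard counting argument (Auer, Cesa-Bianchi, and Fischer 2002). As in Garivier and Cappé (2011), errors on the optimal arm are counted by time, and errors on a suboptimal arm by sample size.

### 3.1 The DP-UCB-Block Algorithm

Noise of constant variance hides a single reward poorly, but it only widens the confidence radius by a constant factor. If the learner acts on sums of $f$ noisy rewards, each reward is hidden behind $f$ noise terms, while the variance per sample is unchanged.

> **Algorithm 1: DP-UCB-Block$(f)$**
>
> 1. Add independent $\mathcal N(0,0.39)$ noise to every reward. Let $X_{a,n}$ be the mean of the first $n$ noisy rewards of arm $a$.
> 2. Play each arm for $f$ steps.
> 3. Repeat: with $t$ steps elapsed and $n_a$ plays of each arm $a$, play for the next $f$ steps the arm maximising $X_{a,n_a}+1.2\,c_{t,n_a}$. Break ties by lowest arm number.

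The constants are chosen so that $1/4+0.39=0.8^2$, $\;1.2+0.8=2$ and $0.39\,\zeta(3/2)>1$. We begin with privacy, which is the usual Gaussian calculation (see Bun and Steinke 2016).

**Theorem 3.1.** Let $\sigma^2=0.39f$. For every $\delta'\in(0,1]$, Algorithm 1 is $(\epsilon',\delta')$-differentially private with

$$\epsilon'=\frac1{2\sigma^2}+\frac{\sqrt{2\ln(1/\delta')}}{\sigma}.$$

*Proof.* It is a block algorithm with $Z=\sigma G$, where $G$ is standard normal. Let $d=x-x'\in[-1,1]$. At the point $x+\sigma G$, the log-ratio of the densities of $x+Z$ and $x'+Z$ equals $d^2/(2\sigma^2)+dG/\sigma$. This exceeds $\epsilon'$ only if $dG>\sqrt{2\ln(1/\delta')}$, which has probability at most $\delta'$. Apply Lemma 2.1. ∎

Next we bound the regret.

**Theorem 3.2.** For every $T$ and every arm with $\Delta_a>0$, Algorithm 1 satisfies

$$\mathbb E N_a\le f+\frac{8\ln T}{\Delta_a^2}+1+5f^{-5/4}.$$

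*Proof.* By Fact 2.1, for any arm and any $u\ge0$,

$$\Pr\big(\pm(X_{a,n}-\mu_a)\ge0.8\,u\,c_{t,n}\big)\le t^{-u^2}.\tag{3.1}$$

Put $\ell=8\ln T/\Delta_a^2$. The blocks of $a$ that begin with at most $\ell$ earlier plays of $a$ contain at most $\ell+f$ plays in total.

Any other block of $a$ begins after $t<T$ steps, with $n>\ell$ earlier plays of $a$. Both $t$ and $n$ are multiples of $f$, and $2c_{T,n}<\Delta_a$. One of these events must then occur:

$$
\begin{aligned}
A_t&:\quad X_{*,m}\le\mu_*-1.2\,c_{t,m}\ \text{ for some } m\in\{f,2f,\dots,t\},\\
B_n&:\quad X_{a,n}\ge\mu_a+0.8\,c_{T,n}.
\end{aligned}
$$

Otherwise $a$ would not be chosen, since

$$X_{a,n}+1.2\,c_{t,n}<\mu_a+2c_{T,n}<\mu_*<X_{*,n_*}+1.2\,c_{t,n_*}.$$

Taking $u=3/2$ and $u=1$ in (3.1) gives $\Pr(A_t)\le(t/f)\,t^{-9/4}$ and $\Pr(B_n)\le1/T$. Different blocks of $a$ have different $t$ and different $n$. Hence

$$\mathbb E N_a\le\ell+f+f\sum_{t\in\{f,2f,\dots\}}\frac tf\,t^{-9/4}+f\cdot\frac Tf\cdot\frac1T=\ell+f+\zeta(5/4)f^{-5/4}+1.$$

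Finally, $\zeta(5/4)\le1+\int_1^\infty x^{-5/4}\,dx=5$. ∎

**Corollary 3.1 (main theorem).** Let $\epsilon\in(0,1]$ and $f=\lceil1/\epsilon\rceil$. Algorithm 1 satisfies (1.1) and (1.2), simultaneously for all $v\in(1,3/2]$, all $\delta'\in(0,1]$ and all $T$.

*Proof.* Since $\zeta(v)\ge\zeta(3/2)>2.61>1/0.39$, we have $1/\sigma^2\le\epsilon\zeta(v)$. So Theorem 3.1 gives (1.1). The additive term in Theorem 3.2 is at most $1/\epsilon+7$, and $7<1+4\zeta(3/2)$. ∎

In particular, a target $\epsilon',\delta'\in(0,1]$ is met by solving (1.1) for $\epsilon$. This is the calibration of [TD, Corollary 3.2]:

$$\epsilon=\frac{\big(\sqrt{\ln(1/\delta')+4\epsilon'}-\sqrt{\ln(1/\delta')}\big)^2}{8\zeta(v)}.$$

The proof of the main theorem is now complete.

### 3.2 The DP-UCB-Double Algorithm

Equation (1.1) forces $1/\epsilon\ge2\zeta(v)\ln(1/\delta')/\epsilon'^2$. To obtain a cost linear in $1/\epsilon'$, we borrow doubling and forgetting from Hu et al. (2021) and Azize and Basu (2022). We replace their noise by the truncated Laplace noise of Geng et al. (2020), shifted to have one sign as in Kothari, Manurangsi, and Velingker (2022). Bounded nonnegative noise preserves optimism and needs no tail estimate.

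Given $\epsilon'>0$ and $\delta'\in(0,1]$, put $b=1+\ln(1/\delta')/\epsilon'$. Let $Z$ have density proportional to $e^{-\epsilon'|z-b|}$ on $[0,2b]$.

> **Algorithm 2: DP-UCB-Double$(\epsilon',\delta')$**
>
> 1. The successive blocks of each arm have lengths $1,2,4,\dots$. Let $Y_{a,n}$ be the mean reward in the block of arm $a$ of length $n$. Store $X_{a,n}=Y_{a,n}+Z/n$, with a fresh $Z$.
> 2. Play the first block of each arm.
> 3. Repeat: with $t$ steps elapsed and $n_a$ the length of the latest block of $a$, play the next block of the arm maximising $X_{a,n_a}+c_{t,n_a}$. Break ties by lowest arm number.

**Theorem 3.3.** Algorithm 2 is $(\epsilon',\delta')$-differentially private, and for every $T$,

$$\mathcal R\le\sum_{a:\Delta_a>0}\left[\frac{32\ln T}{\Delta_a}+\frac{16\ln(1/\delta')}{\epsilon'}+18\right].$$

*Proof.* For $|x-x'|\le1$, the densities of $x+Z$ and $x'+Z$ have ratio at most $e^{\epsilon'}$ wherever both are positive. By symmetry, $x+Z$ leaves the support of $x'+Z$ with probability at most

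$$\Pr(Z\le1)=e^{-\epsilon'(b-1)}\Pr(b-1\le Z\le b)\le\delta'.$$

Lemma 2.1 gives privacy.

For regret, we may assume $T\ge2$. Fix a suboptimal arm $a$ and put $\ell=8\ln T/\Delta_a^2+4b/\Delta_a$. Its blocks of length at most $2\ell$ contain at most $4\ell$ plays. Any other block has length $2n$ with $n>\ell$, and begins after $t$ steps with $\max(2,n)\le t<T$. By the AM–GM inequality,

$$2c_{T,n}+\frac{2b}n\le\frac{\Delta_a}2+\frac{4\ln T}{n\Delta_a}+\frac{2b}n=\frac{\Delta_a}2\Big(1+\frac\ell n\Big)<\Delta_a.$$

Since $0\le Z\le2b$, such a block requires either $Y_{*,m}\le\mu_*-c_{t,m}$ for some power of two $m\le t$, or $Y_{a,n}\ge\mu_a+c_{T,n}$. By Fact 2.1 with $s=0$, these events have probabilities at most $t^{-3}$ and $T^{-4}$. Therefore

$$\mathbb E N_a\le4\ell+\sum_{t\ge2}2t\cdot t^{-3}+\sum_{n<T}2n\,T^{-4}\le4\ell+2.$$

Multiply by $\Delta_a\le1$ and sum over $a$. ∎

### 3.3 Comparison with DP-UCB-Int

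The results of this section are not used above, and their proofs are in the appendix. First, two finer points of [TD] also hold for Algorithm 1.

**Proposition 3.1.**

(a) With $\epsilon'$ as in Theorem 3.1, Algorithm 1 satisfies the conditional definition of [TD]:

$$\Pr(a_t\in S\mid a_{1:t-1},r_{1:t-1})\le e^{\epsilon'}\Pr(a_t\in S\mid a_{1:t-1},r'_{1:t-1})+\delta'.$$

This holds for all observed reward sequences differing in one entry and all action histories of positive probability.

(b) Let $f=\lceil1/\epsilon\rceil+5$ and $H_T=\sum_{n\le T}n^{-v}$. Then (1.2) holds, and the first $T$ actions are $(\epsilon',\delta')$-differentially private with $\epsilon'=\epsilon H_T/2+\sqrt{2\epsilon H_T\ln(1/\delta')}$.

Part (b) implies the finite-time form of (1.1) derived in the proof of [TD, Theorem 3.4].

Second, we could not have kept the original algorithm. The proof of [TD, Theorem 3.5] needs

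$$3.5\,n^{v/2-1}\ln t\le\big(1-\sqrt{3.5}/2\big)\,c_{t,n}$$

and treats this as a lower bound on $n$. Since $v>1$, it is an upper bound. The conclusion fails as well.

**Proposition 3.2.** For $\epsilon=1$ and any $v\in(1,3/2]$, DP-UCB-Int as printed in [TD, Algorithm 3] violates (1.2) on a two-armed instance.

Finally, we have omitted two side claims. One is the alternative privacy bound $\epsilon\sum_{n\le T}n^{-v/2}$ in [TD, Theorem 3.4], whose closed form appears in their Corollary 3.1. The other replaces $1/\epsilon$ in (1.2) by the first interval of a schedule from their Lemma B.1. For the schedule designed for (1.1), that interval is at most $\lceil\epsilon^{-1/v}\rceil$. No algorithm achieves either claim.

**Proposition 3.3.** Fix $v\in(1,3/2]$ and let $\epsilon$ be small enough. Under Definition 2.1, no two-armed algorithm has either of the following pairs of guarantees for all $T$ and $\delta'$:

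(a) regret (1.2), and privacy of the first $T$ actions with $\epsilon'=\epsilon\sum_{n\le T}n^{-v/2}$;

(b) regret (1.2) with $1/\epsilon$ replaced by $\lceil\epsilon^{-1/v}\rceil$, and privacy (1.1).

The other schedule in Lemma B.1 is designed for the privacy bound excluded by (a). Its first interval is within a factor $4$ of $1/\epsilon$, and we do not pursue it.

## 4 Conclusion and Future Work

An additive price for approximate privacy follows from two small changes to UCB: constant noise on each reward, and decisions made every $f$ steps. Privacy improves with $f$, while the regret bound grows by only $f$ plays per arm.

Algorithm 1 keeps the constant $8$ and is private for all $\delta'$ at once. Algorithm 2 has the better dependence on $\epsilon'$, for one $\delta'$ fixed in advance. It would be interesting to obtain the constant $8$ and the linear dependence on $1/\epsilon'$ from a single, equally short argument.

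## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Azize, A., and Basu, D. 2022. When privacy meets partial information: A refined analysis of differentially private bandits. arXiv:2209.02570.

Azize, A., and Basu, D. 2024. Concentrated differential privacy for bandits. arXiv:2309.00557.

Bun, M., and Steinke, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Chowdhury, S. R., and Zhou, X. 2022. Shuffle private linear contextual bandits. arXiv:2202.05567.

Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.

Garivier, A., and Cappé, O. 2011. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.

Geng, Q.; Ding, W.; Guo, R.; and Kumar, S. 2020. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*. arXiv:1810.00877.

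Gopi, S.; Lee, Y. T.; and Liu, D. 2022. Private convex optimization via exponential mechanism. arXiv:2203.00263.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.

Hu, B.; Huang, Z.; Mehta, N. A.; and Hegde, N. 2021. Near-optimal algorithms for differentially private online learning in a stochastic environment. arXiv:2102.07929.

Kothari, P. K.; Manurangsi, P.; and Velingker, A. 2022. Private robust estimation by stabilizing convex relaxations. arXiv:2112.03548.

Luu, C. Q. 2026. The price of joint differential privacy in bandits. arXiv:2612.44592.

McSherry, F. 2009. Privacy integrated queries. *SIGMOD*.

Mishra, N., and Thakurta, A. 2015. (Nearly) optimal differentially private stochastic multi-arm bandits. *UAI*.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Ren, W.; Zhou, X.; Liu, J.; and Shroff, N. B. 2020. Multi-armed bandits with local differential privacy. arXiv:2007.03121.

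Riyazat, M., and Ukwatta, E. 2026. AdaPrivate-TS: Private Thompson sampling for contextual bandits with privacy amplification. arXiv:2606.21757.

Sajed, T., and Sheffet, O. 2019. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. arXiv:1905.09383.

Shariff, R., and Sheffet, O. 2018. Differentially private contextual linear bandits. *NeurIPS*.

Tenenbaum, J.; Kaplan, H.; Mansour, Y.; and Stemmer, U. 2021. Differentially private multi-armed bandits in the shuffle model. *NeurIPS*. arXiv:2106.02900.

[TD] Tossou, A. C. Y., and Dimitrakakis, C. 2016. Algorithms for differentially private multi-armed bandits. *AAAI*. arXiv:1511.08681.

## A Collected Proofs

### A.1 Proof of Proposition 3.1

**(a)** We use the fact that conditioning a Gaussian mechanism on a convex set does not weaken its privacy. This is a special case of Gopi, Lee, and Liu (2022, Theorem 4.1), and we include a derivation.

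The claim is trivial if $t\le f$ or $\delta'=1$, so assume otherwise. Let $W$ be the vector of noisy sums of the blocks completed before step $t$. Under the two reward sequences, $W$ has Gaussian densities $\phi_\theta$ and $\phi_{\theta'}$. Both have covariance $\sigma^2I$, and the difference of their means, $d=\theta-\theta'$, satisfies $\|d\|\le1$.

The actions $a_{1:t}$ are a fixed function of $W$. The values of $W$ that produce a given history $a_{1:t-1}$ form a convex set $C$, because along that history each index comparison is a linear inequality in $W$. The history has positive probability, under either sequence, exactly when $C$ has positive volume. Put $g(u)=\int_C\phi_u$. It suffices to compare the conditional densities $p=\phi_\theta/g(\theta)$ and $q=\phi_{\theta'}/g(\theta')$ on $C$.

Prékopa's theorem (1973) states that marginals of log-concave functions are log-concave. So $g$ is log-concave, and for $\lambda>0$ we have $g(\theta+\lambda d)\,g(\theta')^\lambda\le g(\theta)^{1+\lambda}$. Completing the square gives

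$$\mathbb E_p\big[(p/q)^\lambda\big]=e^{\lambda(1+\lambda)\|d\|^2/(2\sigma^2)}\,\frac{g(\theta+\lambda d)\,g(\theta')^\lambda}{g(\theta)^{1+\lambda}}\le e^{\lambda(1+\lambda)/(2\sigma^2)}.$$

With $\lambda=\sigma\sqrt{2\ln(1/\delta')}$, Markov's inequality yields

$$\Pr\nolimits_p\big(p>e^{\epsilon'}q\big)\le e^{\lambda(1+\lambda)/(2\sigma^2)-\lambda\epsilon'}=\delta'.$$

**(b)** Since $f\ge6$, the additive term in Theorem 3.2 is at most $f+2\le1/\epsilon+8$. This gives (1.2).

If $T\le2f$, the actions do not depend on the data. Otherwise $H_T\ge\zeta(3/2)-2/\sqrt T\ge2.61-\sqrt{2/f}$, so

$$\sigma^2H_T\ge f+0.017f-0.56\sqrt f\ge f-\frac{0.56^2}{4\cdot0.017}>f-5\ge\frac1\epsilon.$$

Substitute $1/\sigma^2\le\epsilon H_T$ in Theorem 3.1. ∎

### A.2 Proof of Proposition 3.2

For $\epsilon=1$, DP-UCB-Int recomputes every index at every step. The index of arm $a$ is its empirical mean, plus $c_{t,n_a}$, plus fresh Laplace noise of scale $n_a^{v/2-1}$.

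Let arm 1 always pay $1$ and arm 2 always pay $0$. Suppose (1.2) holds, so that $\mathbb E N_2\le8\ln T+13$. Put $M=20\ln T$ and take $T$ large. By Markov's inequality, $\Pr(N_2\le M)\ge1/2$.

Thus before each step $t\in(T/2,T]$, with probability at least $1/2$, we have $n_2\le M\le n_1$. On this event, arm 2 is chosen whenever its noise exceeds $1$ and the noise of arm 1 is negative. This has conditional probability $\frac14\exp(-n_2^{1-v/2})\ge\frac14e^{-\sqrt M}$. Hence

$$\mathbb E N_2\ge\frac T{16}\,e^{-\sqrt{20\ln T}}=T^{1-o(1)},$$

a contradiction. ∎

### A.3 Proof of Proposition 3.3

We change one row at a time, a standard method for private lower bounds (see, for example, Luu 2026). All limits are as $\epsilon\to0$.

Let $F=1/\epsilon$ in case (a) and $F=\lceil\epsilon^{-1/v}\rceil$ in case (b). Take $T=\lceil8(F+12)\rceil$ and $\delta'=\epsilon$. Changing one row moves the law of $a_{1:T}$ by at most $\tau=e^{\epsilon'}-1+\delta'$ in total variation. It therefore changes each $\mathbb E N_a$ by at most $T\tau$.

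In case (a), $\tau=\Theta(\epsilon^{v/2})$. In case (b), $\tau=\Theta(\sqrt{\epsilon\ln(1/\epsilon)})$. Since $1<v\le3/2$, both cases give

$$T\tau\to\infty\qquad\text{and}\qquad T\tau^2\ln T\to0.$$

On the all-zero table some arm, say arm 2, has $\mathbb E N_2\ge T/2$. Now let arm 2 always pay $0$, and let arm 1 be Bernoulli with mean $\Delta=1/(4T\tau)\le1$. On average, $T\Delta$ of the first $T$ rows are nonzero. So

$$\mathbb E N_2\ge T/2-T\Delta\cdot T\tau=T/4.$$

The assumed regret bound, however, gives

$$\mathbb E N_2\le F+12+128\,T^2\tau^2\ln T\le T/8+o(T),$$

a contradiction. ∎
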